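# Sum-of-norms clustering learns its tree at the optimal rate for every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** As its parameter varies, sum-of-norms clustering arranges a dataset into a tree. We show that, for $N$ independent samples from an arbitrary probability measure on a Euclidean or Hilbert space, this whole tree converges to the tree of the measure. With probability $1-\delta$, every cluster of mass $m$ in either tree is contained in a cluster of the other, once the parameter is increased by a relative amount of order $\sqrt{\log(1/(m\delta))/(Nm)}$, provided this amount is small. The constant is universal, no moment, density or separation assumption is made, and no estimator has a better rate. The proof represents the tree, in any dimension, as an average over one-dimensional orderings. As an application, we find the sharp separation threshold of the method for high-dimensional Gaussian mixtures. We also show that every nonconstant, nonincreasing $C^1$ weight function, including the Gaussian kernel, can make clusters split. This disproves a conjecture of Hocking, Joulin, Bach and Vert.

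## 1 Introduction

### 1.1 Sum-of-norms clustering

Sum-of-norms (SON) clustering, also called convex clustering, assigns to datapoints $x_1,\dots,x_N\in\mathbf R^d$ the representatives $y_1,\dots,y_N$ that minimize

$$\frac1N\sum_{n=1}^N|y_n-x_n|^2+\frac{\lambda}{N^2}\sum_{k,n=1}^N|y_k-y_n|,\tag{1.1}$$

where $|\cdot|$ is the Euclidean norm. Datapoints that share a representative form a cluster. The method is due to Pelckmans et al. (2005), Hocking et al. (2011) and Lindsten et al. (2011). Chiquet et al. (2017) proved that clusters can only merge as $\lambda$ grows, so the output is a tree.

A basic question about a clustering method is whether its output converges when the data are sampled from a distribution, and how fast. For $K$-means, consistency goes back to Pollard (1981). For SON clustering, much of the theory gives sufficient conditions for recovering well-separated groups (Panahi et al., 2017; Jiang et al., 2020; Sun et al., 2021). Other works bound the mean-square error of the representatives (Tan and Witten, 2015; Dunlap and Mourrat, 2022; Rosen and Xu, 2026). Such bounds do not say which representatives are equal, and so do not determine the clusters.

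Two earlier results are closest to ours. Radchenko and Mukherjee (2017) proved that the tree converges in dimension one, which also covers the coordinatewise $\ell^1$ penalty. They assume a differentiable density with finitely many modes, along with nondegeneracy conditions. Dunlap and Mourrat (2024) introduced SON clustering of measures on $\mathbf R^d$. Their Theorem 1.10 concerns densities bounded above and below on finitely many Lipschitz domains, and a partition into unions of these domains. It shows that the range of $\lambda$ producing this partition converges. The proof uses the $\infty$-Wasserstein distance from the sample to its law, which is at least of order $N^{-1/d}$.

Our main result, Theorem 1.1, treats the entire tree of an arbitrary distribution, at a rate that is optimal and independent of the dimension.

### 1.2 The sample tree and the population tree

Let $H$ be a separable Hilbert space, for instance $\mathbf R^d$. For a Borel probability measure $\mu$ on $H$ and $\lambda>0$, consider

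$$J_{\mu,\lambda}(u):=\int|u(x)-x|^2\,d\mu(x)+\lambda\iint\big(|u(x)-u(y)|-|x-y|\big)\,d\mu(x)\,d\mu(y)\tag{1.2}$$

over functions $u$ with $u-\mathrm{id}\in L^2(\mu;H)$. This is the functional of Dunlap and Mourrat (2024), with $|x-y|$ subtracted so that no moments are needed. It has a unique minimizer $u$. We use the version of $u$ defined at every $x\in H$ by

$$u_{\mu,\lambda}(x):=\operatorname*{arg\,min}_{z\in H}\Big\{|z-x|^2+2\lambda\int\big(|z-u(y)|-|u(y)|\big)\,d\mu(y)\Big\}.\tag{1.3}$$

The level sets $V$ of $u_{\mu,\lambda}$ are the *$\lambda$-clusters of $\mu$*, and $\mu(V)$ is the *mass* of $V$. For an empirical measure, their intersections with the dataset are the clusters of (1.1).

We check in Section 3 that a $\lambda$-cluster of mass $m$ is a closed ball of radius $\lambda m$, and that clusters grow with $\lambda$. The *merge height* of $x,y\in H$ is

$$D_\mu(x,y):=\inf\{\lambda>0: u_{\mu,\lambda}(x)=u_{\mu,\lambda}(y)\}.$$

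Throughout, $X_1,X_2,\dots$ are independent with law $\mu$, and $\mu_N:=\frac1N\sum_{n\le N}\delta_{X_n}$.

**Theorem 1.1.** *There is a universal constant $C$ such that the following holds. Let $\mu$ be any probability measure on $H$, let $N\ge1$ and $\delta\in(0,\frac12]$, and set*

$$\varepsilon(m):=C\sqrt{\frac{\log(1/(m\delta))}{Nm}}.$$

*On an event of probability at least $1-\delta$, simultaneously for all $\lambda>0$ and all $m\in(0,1]$ with $\varepsilon(m)\le1$:*

1. *every $\lambda$-cluster of $\mu$ of mass at least $m$ is contained in a $(1+\varepsilon(m))\lambda$-cluster of $\mu_N$;*
2. *every $\lambda$-cluster of $\mu_N$ of mass at least $m$ is contained in a $(1+\varepsilon(m))\lambda$-cluster of $\mu$.*

The inclusions are exact, with no exceptional points. They cover clusters of all sizes down to a constant times $\log(N/\delta)$ datapoints. Proposition 2.1 shows that the dependence on $N$, $m$ and $\delta$ cannot be improved by any estimator, even on the real line. By contrast, the sample size needed to estimate the tree of level sets of a density grows exponentially with the dimension (Chaudhuri and Dasgupta, 2010). In comparing trees through inclusions and merge heights, we follow Carlsson and Mémoli (2010), Eldridge et al. (2015) and Rolle and Scoccola (2024).

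A first consequence is a distribution-free confidence band for the tree.

**Corollary 1.2.** *On the event of Theorem 1.1,*

$$\sup_{x\ne y\in H}\ \left|\frac{|x-y|}{D_{\mu_N}(x,y)}-\frac{|x-y|}{D_\mu(x,y)}\right|\le 3C\sqrt{\frac{\log(1/\delta)}{N}}.$$

A second is that the clusters converge at fixed $\lambda$. Let $\Phi(\lambda):=\sum_V\mu(V)^2$, the sum being over the $\lambda$-clusters of $\mu$. This function is nondecreasing, so it is continuous off a countable set and differentiable almost everywhere. We write $d_{\mathrm H}$ for the Hausdorff distance.

**Corollary 1.3.** *Fix $\lambda>0$ and $m\in(0,1]$. Let $\Delta_N$ be the infimum of those $r$ such that, for every $\lambda$-cluster $V$ of $\mu$ or $\mu_N$ of mass at least $m$, the other measure has a $\lambda$-cluster $V'$ with*

$$d_{\mathrm H}(V,V')+\mu(V\triangle V')\le r.$$

*If $\Phi$ is continuous at $\lambda$, then $\Delta_N\to0$ almost surely. If $\Phi$ is differentiable at $\lambda$, then $\sqrt N\Delta_N$ is bounded in probability as $N\to\infty$.*

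Radchenko and Mukherjee obtain the slower rate $N^{-1/3}$ for the location at which two large clusters meet. There is no conflict, since such merges occur at jumps of $\Phi$.

These results do not say that the population tree contains the clustering one hopes for. Dunlap and Mourrat (2024) showed that it may not. They do reduce that question to one about $\mu$ alone, whatever the relation between $N$ and $d$. We use this in Proposition 2.2 to find the threshold for recovering Gaussian mixtures.

### 1.3 The structure of the tree

On the real line, all clusters are intervals of a single order, and empirical measures are uniformly accurate on intervals. In high dimension there are too many balls for the same argument to work. Our main observation is that the one-dimensional structure survives on average.

Let $\mu$ have finite support $S\subseteq\mathbf R^d$, and write $D=D_\mu$. A *node* is a nonempty intersection of $S$ with a cluster of $\mu$. We denote the $\mu$-centroid of a node $A$ by $c_A$. For nonempty $T\subseteq S$, set $h(T):=\max_{x,y\in T}D(x,y)$.

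**Theorem 1.4.** *There is an antisymmetric $s\colon S\times S\to\mathbf R^d$, with $|s(x,y)|=1$ for $x\neq y$, that has the following properties.*

1. *For every node $A$ and every $x\in A$,*
$$x-c_A=\int_A D(x,y)\,s(x,y)\,d\mu(y).\tag{1.4}$$
2. *For almost every $g\in\mathbf R^d$, the relation $y\prec_g x\iff g\cdot s(x,y)>0$ is a total order on $S$ in which every node is an interval.*
3. *For every $T\subseteq S$ with at least two points, there is a nonconstant $f\colon T\to\mathbf R^d$ such that $f(x)-f(y)=|f(x)-f(y)|\,s(x,y)$ for all $x,y\in T$, and $f(x)=f(y)$ whenever $D(x,y)<h(T)$.*

Now let $g$ be a standard Gaussian vector, with expectation denoted by $\mathbf E_g$, and put $\kappa:=\sqrt{\pi/2}$. We use the classical identities

$$\kappa\,\mathbf E_g|g\cdot v|=|v|,\qquad \kappa\,\mathbf E_g[g\operatorname{sgn}(g\cdot v)]=\operatorname{sgn}(v),\tag{1.5}$$

where $\operatorname{sgn}(v):=v/|v|$ and $\operatorname{sgn}(0):=0$. As in random hyperplane rounding (Goemans and Williamson, 1995), they let us replace unit vectors by signs. This turns (1.4) into an average of scalar identities, one for each order $\prec_g$, and leads to a deterministic comparison between trees.

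**Theorem 1.5.** *Let $\mu$ be as above, and let $\nu$ be another probability measure on $S$. Define*

$$\omega_g(m):=\max\{|\nu(I)-\mu(I)|: I\text{ is a }\prec_g\text{-interval},\ \mu(I)\le m\},\qquad \Omega(m):=\kappa\big(\mathbf E_g\,\omega_g(m)^2\big)^{1/2},$$

*where the empty interval is allowed. If $V$ is a $\lambda$-cluster of one of the two measures, of mass $m>4\Omega(m)$, then $V$ is contained in a $\lambda'$-cluster of the other, where*

$$\lambda':=\frac{\lambda m}{m-4\Omega(m)}.$$

The orders depend only on $\mu$, and each order serves all values of $\lambda$ at once. Theorem 1.1 therefore reduces to an estimate on the one-dimensional empirical process. We prove Theorem 1.4 in Section 4, and Theorems 1.5 and 1.1 in Section 5.

### 1.4 Weights

In practice, (1.1) is often replaced by

$$\frac1N\sum_{n}|y_n-x_n|^2+\frac{\lambda}{N^2}\sum_{k,n}\phi(|x_k-x_n|)\,|y_k-y_n|,\tag{1.6}$$

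with a decreasing weight such as $\phi(r)=e^{-\gamma r^2}$. One may ask whether Theorem 1.1 has an analogue for the tree of (1.6).

Hocking et al. (2011) showed that clusters can split under general weights, and conjectured that they do not for constant weights or for decreasing weights such as the Gaussian kernel; see also Touw et al. (2022, Section 2.1). Chiquet et al. (2017) proved this for constant weights, and for decreasing weights in dimension one. Jiang et al. (2020) list the characterization of the weights that exclude splits as an open question. We show that the weighted method need not produce a tree at all.

**Theorem 1.6.** *Let $d\ge2$, and let $\phi\colon[0,\infty)\to[0,\infty)$ be nonincreasing, continuously differentiable and not constant. There exist $N$, parameters $0<\lambda<\lambda'$, and a nonempty open set of datasets in $(\mathbf R^d)^N$ for which the minimizer of (1.6) has $y_1=y_2$ at $\lambda$ and $y_1\ne y_2$ at $\lambda'$.*

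Within this class of weights, the method covered by Theorem 1.1 is thus the only one that is always hierarchical. The proof is in Section 6 and is independent of the other sections.

## 2 Examples

This section uses results from Sections 3 and 5, which do not depend on it.

Suppose that $x$ and $y$ are atoms of $\mu$ of mass at least $m$, and that $\varepsilon(m/2)\le1$. On the event of Theorem 1.1, every $\mu_N$-cluster containing $x$ has mass at least $m/2$, by part 1 and a comparison of radii. Hence $|\log(D_{\mu_N}(x,y)/D_\mu(x,y))|\le\varepsilon(m/2)$. Our first example shows that even this consequence of the theorem is optimal.

**Proposition 2.1 (Distant pairs).** *There is a universal $c>0$ such that the following holds. Let $m\le\frac18$, $\delta\le\frac14$ and $Nm\ge\log(1/(m\delta))$. For every estimator $\widehat D$ based on $N$ samples, there is a finitely supported $\mu$ on $\mathbf R$, with all atoms of mass at least $m$, such that with probability more than $\delta$,*

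$$\max_{x\ne y\in\operatorname{supp}\mu}\Big|\log\frac{\widehat D(x,y)}{D_\mu(x,y)}\Big|\ge c\sqrt{\frac{\log(1/(m\delta))}{Nm}}.$$

*Proof.* Let $K:=\lfloor1/(4m)\rfloor\ge2$. For $1\le k\le K$, put mass $p_k/2$ at each of $x_k:=10Kk$ and $x_k+1$, where $p_k\ge1/(2K)$ and $\sum p_k=1$.

We claim that $D_\mu(x_k,x_k+1)=1/p_k$. The upper bound is Lemma 3.2 with $q(x,y)=(x-y)/p_k$. For $\lambda<1/p_k$, clusters have diameter at most $4K$, so a cluster containing the pair contains no other atom. Then (3.3) would give $\frac12\le\lambda p_k/2$, which is false.

Let $t^2:=K\log(K/\delta)/(6N)$, so that $t\le\frac12$. Let $\mu^0$ have all $p_k=1/K$. For $1\le j\le K$, let $\mu^j$ have $p_j=(1+t)/K$ and all other $p_k$ equal. The relative entropy of $\mu^j$ with respect to $\mu^0$ is at most their $\chi^2$-divergence, which is at most $2t^2/K$.

Let $E_j$ be the event that $|\log(\widehat D/D_{\mu^j})|<\frac12\log(1+t)$ on all $K$ pairs. The events $E_0,\dots,E_K$ are disjoint. Suppose that each $E_j$ has probability at least $1-\delta$ under $\mu^j$. Then some $E_j$ with $j\ge1$ has probability at most $\delta/K$ under $\mu^0$. The data processing inequality gives

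$$\frac{2Nt^2}{K}\ge(1-\delta)\log\frac K\delta-\log2>\frac13\log\frac K\delta,$$

contradicting the definition of $t$. Finally, $t$ has the stated order because $K\ge1/(8m)$ and $K/\delta\ge 8$. ∎

For the second example, fix $K\ge2$, positive weights $p_k$ summing to one, radii $r_k>0$ and distinct centers $a_k\in\mathbf R^{d_0}$. Let $d=d_N\to\infty$ at any speed. We sample from

$$\mu=\sum_kp_k\,\mathcal N(a_k,r_k^2I_d/d)$$

on $\mathbf R^d\supseteq\mathbf R^{d_0}$, and write $\ell_n$ for the component from which $X_n$ is drawn. A possibly data-dependent sequence $\lambda_N$ *recovers the mixture* if there are distinct $\lambda_N$-clusters $V_1,\dots,V_K$ of $\mu_N$ such that the proportion of $n\le N$ with $X_n\notin V_{\ell_n}$ is $o(1)$. In this example, $o(1)$ is meant in probability. Put $\alpha:=\sum_kp_k\delta_{a_k}$ and

$$\lambda_-:=\sqrt2\,\max_k\frac{r_k}{p_k},\qquad\lambda_+:=\min_{k\ne l}D_\alpha(a_k,a_l).$$

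**Proposition 2.2 (Gaussian mixtures).** *Every fixed $\lambda\in(\lambda_-,\lambda_+)$ recovers the mixture. Conversely, if $\lambda_N$ recovers the mixture, then $\lambda_--o(1)\le\lambda_N\le\lambda_++o(1)$. In particular, no choice of parameter succeeds if $\lambda_+<\lambda_-$.*

Panahi et al. (2017) and Jiang et al. (2020) gave sufficient conditions in this model. For $K=2$ we have $\lambda_+=|a_1-a_2|$. After rescaling, the critical distance between two equally weighted Gaussians of identity covariance is therefore asymptotic to $2\sqrt{2d}$.

*Proof.* Let $\nu_k$ be the uniform probability measure on the sphere of center $a_k$ and radius $r_k$, and let $\nu:=\sum p_k\nu_k$. In the sense of Section 5.1, the $k$-th component is $o(1)$-close to $\nu_k$, and $\mu$ is $o(1)$-close to $\nu$. By Dunlap and Mourrat (2024, Corollary 2.4), there are numbers $s_d\to\sqrt2$ such that $\nu_k$ has a $t$-cluster of mass one if $t>s_dr_k$, and has none if $t<s_dr_k$.

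*Step 1.* Let $\lambda_-<\lambda'<\lambda<\lambda''<\lambda_+$ and $t\in\{\lambda',\lambda''\}$. For large $d$, (3.3) gives antisymmetric kernels $w_k$, bounded by one, with $x-a_k=tp_k\int w_k(x,y)\,d\nu_k(y)$ for $\nu_k$-a.e. $x$. In (3.1), use $w_k$ within the $k$-th sphere and $\operatorname{sgn}(u_{\alpha,t}(a_k)-u_{\alpha,t}(a_l))$ between spheres $k$ and $l$. This shows that $u_{\nu,t}=u_{\alpha,t}(a_k)$ holds $\nu_k$-a.e. The closed balls $\overline B_{tp_k}(a_k)$ are therefore distinct $t$-clusters of $\nu$.

By Proposition 5.1 and Theorem 1.1, with probability tending to one there are $\lambda$-clusters $V_k$ of $\mu_N$ with

$$\overline B_{\lambda'p_k}(a_k)\subseteq V_k\subseteq\overline B_{\lambda''p_k}(a_k).$$

Since $\lambda'p_k>r_k$, the mixture is recovered.

*Step 2.* Suppose that $\lambda_N$ recovers the mixture. The normalized restriction of $\mu_N$ to $V_k$ is $o(1)$-close to the empirical measure of the points with label $k$. By (3.3) and Lemma 3.2, it has a cluster of mass one at every parameter $t\ge\lambda_N\mu_N(V_k)$.

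Suppose that a fixed $t<\sqrt2r_k$ satisfies this inequality with probability bounded below along a subsequence. Apply Proposition 5.1, then Theorem 1.1 conditionally on the labels, then Proposition 5.1 again. By (3.4), $\nu_k$ has a $(t+o(1))$-cluster of mass $1-o(1)$. A cluster of mass more than $\frac12$ is invariant under rotations about $a_k$, by uniqueness of the minimizer, and so has mass one. This contradicts $s_d\to\sqrt2$. As $\mu_N(V_k)=p_k+o(1)$, we obtain $\lambda_N\ge\lambda_--o(1)$.

*Step 3.* Let $\alpha_N:=\sum_V\mu_N(V)\delta_{c_V}$, where $V$ runs over the $\lambda_N$-clusters of $\mu_N$ of positive mass and $c_V$ is the centroid. The identities (3.2) for $\mu_N$ are the optimality conditions (3.1) for $\alpha_N$. Hence the points $c_V$ lie in distinct $\lambda_N$-clusters of $\alpha_N$.

The mean of the points with label $k$ is $a_k+o(1)$, and $\frac1N\sum|X_n|^2$ is bounded in probability. By the Cauchy–Schwarz inequality, $c_{V_k}=a_k+o(1)$. Thus $\alpha_N$ is $o(1)$-close to $\alpha$.

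For $t>\lambda_+$, some $t$-cluster of $\alpha$ contains two centers $a_k\ne a_l$. By Lemma 3.2, it also contains the balls of radii $tp_k$ and $tp_l$ around them. By Proposition 5.1, with probability tending to one, $c_{V_k}$ and $c_{V_l}$ share a $(t+o(1))$-cluster of $\alpha_N$. Therefore $\lambda_N\le t+o(1)$. ∎

## 3 KKT conditions and the shape of clusters

For compactly supported measures on $\mathbf R^d$, part 1 of the next proposition is Theorem 4.1 of Dunlap and Mourrat (2024). Part 2 is a version of their Proposition 1.8 and of Theorem 3 of Nguyen and Mamitsuka (2021). The subdifferential $\partial|\cdot|(v)$ is $\{\operatorname{sgn}(v)\}$ if $v\ne0$, and the closed unit ball if $v=0$.

**Proposition 3.1.** *Let $\mu$ be a probability measure on $H$ and $\lambda>0$.*

1. *The functional (1.2) has a unique minimizer. A function $u$ is this minimizer if and only if there is a measurable antisymmetric $w$ such that, for $\mu$-a.e. $x,y$,*
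$$w(x,y)\in\partial|\cdot|(u(x)-u(y)),\qquad x-u(x)=\lambda\int w(x,z)\,d\mu(z).\tag{3.1}$$
2. *Formula (1.3) defines a version $u$ of the minimizer. The cluster $V=u^{-1}(z)$ equals $\overline B_{\lambda\mu(V)}(c_V)$, where*
$$c_V:=z+\lambda\int\operatorname{sgn}(z-u(y))\,d\mu(y).\tag{3.2}$$
3. *If $\mu(V)>0$, then $c_V$ is the $\mu$-centroid of $V$, and for $\mu$-a.e. $x\in V$,*
$$x-c_V=\lambda\int_Vw(x,y)\,d\mu(y).\tag{3.3}$$

*Proof.* With $v=u-\mathrm{id}$, we have $J_{\mu,\lambda}=\|v\|^2+\lambda F(Gv)$, where $Gv(x,y):=v(x)-v(y)$ and

$$F(f):=\iint\big(|x-y+f(x,y)|-|x-y|\big)\,d\mu(x)\,d\mu(y).$$

The functional $F$ is convex and Lipschitz on $L^2(\mu^{\otimes2};H)$, so a unique minimizer exists. By dominated convergence, the directional derivative of $F$ at $Gv$ is the support function of the closed convex set of kernels $w$ with $w(x,y)\in\partial|\cdot|(u(x)-u(y))$ a.e. This set is therefore $\partial F(Gv)$.

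By the sum and chain rules for continuous convex functions (Ekeland and Temam, 1976, Section I.5), optimality is equivalent to $0\in2v+\lambda G^*\partial F(Gv)$. Since $G^*w(x)=\int(w(x,y)-w(y,x))\,d\mu(y)$, antisymmetrizing $w$ gives (3.1).

Let $\psi(z)$ be the integral in (1.3). The same computation of directional derivatives shows that $\partial\psi(z)$ is the closed ball with center $\int\operatorname{sgn}(z-u(y))\,d\mu(y)$ and radius $\mu(u=z)$. The minimizer in (1.3) is $z$ exactly when $x\in z+\lambda\partial\psi(z)$. By (3.1), this holds with $z=u(x)$ for a.e. $x$, which proves part 2.

Subtracting (3.2) from (3.1) gives (3.3). Integrating (3.3) over $V$ and using antisymmetry shows that $c_V$ is the centroid. ∎

By comparing radii, we see that if a $\lambda$-cluster $V$ of $\mu$ is contained in a $\lambda'$-cluster $V'$ of $\nu$, then

$$\lambda'\nu(V')\ge\lambda\mu(V).\tag{3.4}$$

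The next lemma is a quantitative form of the sufficient condition for fusion of Chiquet et al. (2017). See also Jiang et al. (2020, Theorem 1) and Dunlap and Mourrat (2024, Proposition 4.5).

**Lemma 3.2.** *Let $\sigma\le\mu$ be a measure of mass $m>0$, let $c\in H$, and let $q$ be an antisymmetric kernel with $|q|\le b$. Suppose that*

$$\Big|x-c-\int q(x,y)\,d\sigma(y)\Big|\le\eta\qquad\text{for }\sigma\text{-a.e. }x.$$

*If $\lambda\ge b+2\eta/m$, then $\overline B_{\lambda m-\eta}(c)$ is contained in a $\lambda$-cluster of $\mu$.*

*Proof.* Let $u$ and $w$ be as in (3.1). Both $x$ and $u(x)$ are bounded $\sigma$-a.e. Let $\bar u$ be the $\sigma$-average of $u$, and put $E:=\iint|u(x)-u(y)|\,d\sigma\,d\sigma$. By antisymmetry of $q$, and since $\int|u-\bar u|\,d\sigma\le E/m$,

$$\int(x-c)\cdot(u-\bar u)\,d\sigma\le\Big(\frac b2+\frac\eta m\Big)E\le\frac\lambda2E.$$

Set $p(x):=\int w(x,y)\,d(\mu-\sigma)(y)$. Subdifferentials are monotone, so $(p(x)-p(x'))\cdot(u(x)-u(x'))\ge0$ for a.e. $x,x'$. Hence $\int p\cdot(u-\bar u)\,d\sigma\ge0$. Inserting $x=u(x)+\lambda\int w(x,y)\,d\sigma(y)+\lambda p(x)$, we get

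$$\int(x-c)\cdot(u-\bar u)\,d\sigma\ge\int|u-\bar u|^2\,d\sigma+\frac\lambda2E.$$

Thus $u$ is constant $\sigma$-a.e., and $\sigma$ is carried by a single cluster $V$.

Let $\bar x$ be the centroid of $\sigma$. Averaging the hypothesis over $\sigma$ gives $|\bar x-c|\le\eta$. Averaging (3.3) over $\sigma$ gives $|\bar x-c_V|\le\lambda(\mu(V)-m)$. It follows that $\overline B_{\lambda m-\eta}(c)\subseteq\overline B_{\lambda\mu(V)}(c_V)=V$. ∎

Taking $\sigma=\mu|_V$, $q=\lambda w$ and $\eta=0$ recovers the agglomeration property: every $\lambda$-cluster is contained in a $\lambda'$-cluster for $\lambda'\ge\lambda$. Taking $q=0$ and $\sigma$ of bounded support shows that $D_\mu$ is finite. Also $D_\mu(x,y)\ge|x-y|/2$, because $\lambda$-clusters have radius at most $\lambda$.

## 4 One-dimensional representation of the tree

The vector $s(x,y)$ will be the direction from which the representatives of $x$ and $y$ collide.

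*Proof of Theorem 1.4.* Write $u_\lambda$ for the restriction of $u_{\mu,\lambda}$ to $S$, with $u_0=\mathrm{id}$. By uniform convexity, $u_\lambda$ is continuous in $\lambda$. Hence $u_\lambda(x)=u_\lambda(y)$ exactly when $\lambda\ge D(x,y)$. The nodes are the sets $\{y\in S:D(x,y)\le\lambda\}$, and they include $S$ and all singletons.

If $A$ is a node with $h(A)>0$, its *children* are the classes of the equivalence relation $D(x,y)<h(A)$ on $A$. They are level sets of $u_\lambda$ for all $\lambda$ slightly below $h(A)$.

By compactness, there is a sequence $\tau_k\downarrow0$ along which

$$s(x,y):=\lim_{k\to\infty}\operatorname{sgn}\big(u_{D(x,y)-\tau_k}(x)-u_{D(x,y)-\tau_k}(y)\big)$$

exists for all $x\ne y$ in $S$. We set $s(x,x):=0$.

*Step 1.* Let $B$ be a child of a node $A$, let $x\in B$, and put $h:=h(A)$. For $\lambda=h-\tau_k$ with $k$ large, (3.2) reads

$$c_B=u_\lambda(x)+\lambda\int_{S\setminus B}\operatorname{sgn}(u_\lambda(x)-u_\lambda(y))\,d\mu(y).$$

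As $k\to\infty$, the integrand tends to $s(x,y)$ on $A\setminus B$, and to $\operatorname{sgn}(u_h(x)-u_h(y))$ on $S\setminus A$. Subtracting (3.2) for $A$ at parameter $h$, we obtain

$$c_B-c_A=\int_{A\setminus B}D(x,y)\,s(x,y)\,d\mu(y).$$

Summing along the chain of nodes from $\{x\}$ up to a given node proves (1.4).

*Step 2.* Let $g$ be orthogonal to none of the vectors $s(x,y)$ with $x\ne y$. Fix a node $A$ with $h(A)>0$, and take $k$ large. The function $\zeta:=g\cdot u_{h(A)-\tau_k}$ is constant on each child of $A$. For $x$ and $y$ in different children, $\zeta(x)-\zeta(y)$ has the same sign as $g\cdot s(x,y)$. So the children of each node are totally ordered, and $\prec_g$ is the resulting lexicographic order on the leaves of the tree. This proves part 2.

*Step 3.* Let $h:=h(T)>0$ and fix $x_0\in T$. On $T$, define

$$f_k:=\frac{u_{h-\tau_k}-u_{h-\tau_k}(x_0)}{\max_T|u_{h-\tau_k}-u_{h-\tau_k}(x_0)|}.$$

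The denominator is nonzero by the definition of $h$. Let $f$ be a subsequential limit. It is nonconstant, since $f(x_0)=0$ and $\max|f|=1$. If $D(x,y)<h$, then $f_k(x)=f_k(y)$ for large $k$. If $D(x,y)=h$, then $\operatorname{sgn}(f_k(x)-f_k(y))\to s(x,y)$. Part 3 follows. ∎

## 5 Stability properties

### 5.1 Moving mass

We call $\mu$ and $\nu$ *$\rho$-close* if they have a coupling under which $|x-x'|>\rho$ has probability at most $\rho$. The next proof averages a kernel along a coupling, as in Dunlap and Mourrat (2024, Proposition 6.2).

**Proposition 5.1.** *If $\mu$ and $\nu$ are $\rho$-close, then every $\lambda$-cluster $V$ of $\mu$ of mass $m>\rho$ is contained in a $\lambda'$-cluster of $\nu$, where $\lambda':=\lambda+2(1+\lambda)\rho/(m-\rho)$.*

*Proof.* Restrict the coupling to $\{x\in V,\ |x-x'|\le\rho\}$. The restriction has marginals $\sigma_0\le\mu|_V$ and $\sigma\le\nu$, of mass $m'\ge m-\rho$. Disintegrate it as $\pi(dx\mid x')\,d\sigma(x')$. With $w$ as in (3.3), define

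$$q(x',y'):=\lambda\iint w(x,y)\,\pi(dx\mid x')\,\pi(dy\mid y').$$

This kernel is antisymmetric and bounded by $\lambda$. By (3.3), $|x-c_V-\lambda\int w(x,y)\,d\sigma_0(y)|\le\lambda\rho$ for $\sigma_0$-a.e. $x$. Averaging over $\pi(dx\mid x')$ gives

$$\Big|x'-c_V-\int q(x',y')\,d\sigma(y')\Big|\le\eta:=(1+\lambda)\rho\qquad\text{for }\sigma\text{-a.e. }x'.$$

Lemma 3.2 applies at $\lambda'$, and the ball it provides has radius $\lambda'm'-\eta\ge\lambda m'+\eta\ge\lambda m$. ∎

### 5.2 Changing the masses

*Proof of Theorem 1.5.* Write $\omega_g=\omega_g(m)$ and $\Omega=\Omega(m)$, and define

$$q(x,y):=D(x,y)\,s(x,y),\qquad q_g(x,y):=D(x,y)\operatorname{sgn}(g\cdot s(x,y)).$$

By (1.5), $q=\kappa\,\mathbf E_g[g\,q_g]$. Nodes are intervals, so $D(x,y)$ does not decrease as $y$ moves away from $x$ in the order $\prec_g$. Consequently

$$y\mapsto q_g(x,y)\text{ is nonincreasing for }\prec_g.\tag{5.1}$$

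We will also use the Cauchy–Schwarz inequality in the form

$$\kappa\,\mathbf E_g\big[\omega_g\,|g\cdot v|\big]\le\Omega|v|.\tag{5.2}$$

*Step 1.* We first treat the case in which $V$ is a cluster of $\mu$. Let $A:=V\cap S$, so that $h(A)\le\lambda$. For $x,y\in A$,

$$q_g(x,y)=\int_0^\lambda\big(\mathbf 1_{\{q_g(x,y)>r\}}-\mathbf 1_{\{q_g(x,y)<-r\}}\big)\,dr.$$

By (5.1), each indicator selects an interval of points $y\in A$, of $\mu$-mass at most $m$. Hence $|\int_Aq_g(x,y)\,d(\mu-\nu)(y)|\le2\lambda\omega_g$. Together with (1.4) and (5.2), this gives

$$\Big|x-c_V-\int_Aq(x,y)\,d\nu(y)\Big|\le\eta:=2\lambda\Omega\qquad(x\in A).$$

Since $A$ is itself an interval, $m':=\nu(A)\ge m-\Omega$. It follows that $\lambda'-\lambda=4\lambda\Omega/(m-4\Omega)\ge2\eta/m'$. Lemma 3.2, applied to $\nu|_A\le\nu$, gives a $\lambda'$-cluster of $\nu$ that contains the ball with center $c_V$ and radius $\lambda'm'-\eta\ge\lambda m'+\eta\ge\lambda m$. This ball contains $V$.

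*Step 2.* From now on, $V$ is a cluster of $\nu$. Let $\sigma:=\nu|_V$, let $T$ be its support, and put $h:=h(T)$. Let $A$ be the smallest node of $\mu$ containing $T$, so that $h(A)=h$.

The mass $\mu(A)$ may be much larger than $m$. Nevertheless, every interval $I$ satisfies

$$\mu(I)\ge\sigma(I)-\omega_g.\tag{5.3}$$

Indeed, this follows from $\sigma\le\nu$ when $\mu(I)\le m$, and from $\sigma(I)\le m$ otherwise.

For $x\in A$, set $t_g(x):=\int_Aq_g(x,y)\,d\mu(y)$. By (1.4),

$$x-c_A=\kappa\,\mathbf E_g[g\,t_g(x)].\tag{5.4}$$

Consider a partition $A=L\cup U$ such that $y\prec_gx$ and $D(x,y)=h$ for all $y\in L$ and $x\in U$. Either part may be empty. Put $t_0:=h(\mu(L)-\mu(U))$. For $x\in U$, (5.1) and (5.3) give

$$\begin{aligned}t_g(x)-t_0=\int_U(h+q_g(x,y))\,d\mu(y)&=\int_0^{2h}\mu\{y\in U:h+q_g(x,y)>r\}\,dr\\&\ge\int_U(h+q_g(x,y))\,d\sigma(y)-2h\omega_g.\end{aligned}$$

Write $\langle\cdot\rangle_U$ for the $\sigma$-average over $U$. On averaging over $x$, the term in $q_g$ disappears by antisymmetry. The argument on $L$ is symmetric. Whenever the averages are defined, we therefore have

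$$\langle t_g\rangle_U\ge t_0+h\sigma(U)-2h\omega_g,\qquad\langle t_g\rangle_L\le t_0-h\sigma(L)+2h\omega_g.\tag{5.5}$$

*Step 3.* We show that $h\le\lambda'$. We may assume that $T$ has at least two points. By (5.5), if $\sigma(U)\sigma(L)>0$, then

$$\int t_g\Big(\mathbf 1_U-\frac{\sigma(U)}m\Big)d\sigma=\frac{\sigma(U)\sigma(L)}{m}\big(\langle t_g\rangle_U-\langle t_g\rangle_L\big)\ge h\Big(1-\frac{4\omega_g}{m}\Big)\sigma(U)\sigma(L).\tag{5.6}$$

Take $f$ from part 3 of Theorem 1.4, and subtract a constant so that $\int f\,d\sigma=0$. The function $g\cdot f$ is nondecreasing for $\prec_g$, and constant on the intersection of $T$ with each child of $A$. Each set $\{g\cdot f>r\}$ is therefore of the form $T\cap U$, with $U$ as in Step 2. Integrating (5.6) over $r$ gives

$$\int t_g\,(g\cdot f)\,d\sigma\ge\frac h2\Big(1-\frac{4\omega_g}{m}\Big)\iint|g\cdot(f(x)-f(y))|\,d\sigma(x)\,d\sigma(y).$$

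We apply $\kappa\,\mathbf E_g$ and use (5.4), (1.5) and (5.2). With $E:=\iint|f(x)-f(y)|\,d\sigma\,d\sigma>0$, this yields

$$\int x\cdot f(x)\,d\sigma(x)\ge\frac h2\Big(1-\frac{4\Omega}{m}\Big)E.$$

On the other hand, (3.3) for the cluster $V$ of $\nu$ gives

$$\int x\cdot f(x)\,d\sigma(x)=\frac\lambda2\iint w(x,y)\cdot(f(x)-f(y))\,d\sigma(x)\,d\sigma(y)\le\frac\lambda2E.$$

Hence $h\le\lambda'$.

*Step 4.* By Step 3, (1.4) and Lemma 3.2, the ball $\overline B_{\lambda'\mu(A)}(c_A)$ lies in a $\lambda'$-cluster of $\mu$. It remains to show that this ball contains $V$.

Taking $U=A$ and then $L=A$ in (5.5) gives $|\langle t_g\rangle_A|\le h(\mu(A)-m+2\omega_g)$. Average (5.4) over $\sigma$ and take the inner product with a unit vector. By (1.5) and (5.2),

$$|c_V-c_A|\le h\,(\mu(A)-m+2\Omega).$$

The factor in parentheses is nonnegative, by (5.3) with $I=A$. Therefore

$$|c_V-c_A|+\lambda m\le\lambda'(\mu(A)-m+2\Omega)+\lambda'(m-4\Omega)\le\lambda'\mu(A),$$

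which is the required inclusion. ∎

### 5.3 Proofs of Theorem 1.1 and its corollaries

*Proof of Theorem 1.1.*

*Step 1.* Suppose that $\mu$ has finite support $S$. On the atoms, the minimizers for $\mu$ and $\mu_N$ take values in the span of $S$. The centers and radii of the clusters of positive mass are thus the same in this span as in $H$, and we may assume that $H=\mathbf R^d$.

We use Theorem 1.5 with $\nu=\mu_N$. Let $Z_g$ be the random variable given by Lemma 7.1 for the order $\prec_g$, and put $\overline Z:=(\mathbf E_gZ_g^2)^{1/2}$. For $p\ge2$, Jensen's inequality gives

$$\mathbf E\,\overline Z^{\,p}\le\mathbf E_g\mathbf E\,Z_g^p\le\Gamma(p+1)\le p^p.$$

Take $p:=3\log(1/\delta)\ge2$. By Markov's inequality, $\overline Z\le ep$ with probability at least $1-\delta$. On this event, Lemma 7.1 gives a universal $C_1\ge1$ such that, for all $m\in(0,1]$,

$$\frac{\Omega(m)}m\le C_1(\vartheta+\vartheta^2),\qquad\vartheta:=\sqrt{\frac{\log(1/(m\delta))}{Nm}}.$$

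Set $\varepsilon_0(m):=16C_1\vartheta$. If $\varepsilon_0(m)\le1$, then $4\Omega(m)/m\le\varepsilon_0(m)/2$, so $\lambda'\le(1+\varepsilon_0(m))\lambda$ in Theorem 1.5. Since $\varepsilon_0$ is decreasing and clusters grow with $\lambda$, the theorem holds for finitely supported measures with $\varepsilon_0$ in place of $\varepsilon$.

*Step 2.* For general $\mu$, we prove the theorem with $\varepsilon:=2\varepsilon_0$. Choose measurable maps $T_k\colon H\to H$ of finite range with $T_kx\to x$ for every $x$. Let $\mu^k$ and $\mu^k_N$ be the images of $\mu$ and $\mu_N$ under $T_k$. As $k\to\infty$, these are $o(1)$-close to $\mu$ and $\mu_N$ respectively.

The measure $\mu_N^k$ is the empirical measure of $N$ samples from $\mu^k$. Let $E_k$ be the event of Step 1 for this pair. The event $\limsup_kE_k$ has probability at least $1-\delta$. Fix an outcome in it, and restrict to those $k$ for which $E_k$ holds.

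Let $V$ be a $\lambda$-cluster of $\mu$ of mass at least $m$, where $\varepsilon(m)\le1$. By Proposition 5.1 and (3.4), $V$ lies in a $\lambda_k$-cluster of $\mu^k$ of mass at least $m_k$, with $\lambda_k\to\lambda$ and $m_k\to m$. For large $k$, this cluster lies in a $(1+\varepsilon_0(m_k))\lambda_k$-cluster of $\mu_N^k$, of mass at least $m_k/2$. By Proposition 5.1, the latter lies in a cluster of $\mu_N$ whose parameter tends to $(1+\varepsilon_0(m))\lambda<(1+\varepsilon(m))\lambda$.

This proves part 1. Exchanging $(\mu,\mu^k)$ with $(\mu_N,\mu_N^k)$ proves part 2. ∎

*Proof of Corollary 1.2.* Let $\lambda>D_\mu(x,y)$ and $m:=|x-y|/(2\lambda)$. The $\lambda$-cluster of $\mu$ containing $x$ and $y$ has mass at least $m$. If $\varepsilon(m)\le1$, Theorem 1.1 gives

$$\frac{|x-y|}{D_{\mu_N}(x,y)}\ge\frac{|x-y|}{\lambda}-2m\,\varepsilon(m).$$

This also holds if $\varepsilon(m)>1$, since the right side is then negative. Because $m\log(1/m)\le\log2\le\log(1/\delta)$, we have $2m\,\varepsilon(m)\le3C\sqrt{\log(1/\delta)/N}$. Let $\lambda\downarrow D_\mu(x,y)$, and then exchange the two measures. ∎

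*Proof of Corollary 1.3.* Put $\varepsilon:=\varepsilon(m/8)$, $\lambda^\pm:=(1+\varepsilon)^{\pm1}\lambda$ and $\beta:=\Phi(\lambda^+)-\Phi(\lambda^-)$. We work on the event of Theorem 1.1, and assume that $r:=2\varepsilon+2\beta/m\le m/4$.

Let $V$ be as in the statement. It lies in a $\lambda^+$-cluster $W^+$ of $\mu$ of mass at least $m/2$. The $\lambda^-$-clusters $W\subseteq W^+$ of $\mu$ satisfy $\mu(W^+)^2-\sum_W\mu(W)^2\le\beta$. The heaviest of them, $W^-$, therefore has

$$\mu(W^+\setminus W^-)\le2\beta/m,\qquad\mu(W^-)\ge m/4.$$

The radii of $W^+$ and $W^-$ differ by at most $\lambda r$, which is less than the radius of $V$. As $V$ and $W^-$ are both balls inside $W^+$, they must intersect.

Each of $\mu$ and $\mu_N$ has a $\lambda$-cluster containing $W^-$. These two clusters have mass at least $m/8$, so both lie in $W^+$. One of them is $V$; call the other $V'$. Then $d_{\mathrm H}(V,V')\le2\lambda r$ and $\mu(V\triangle V')\le r$, so $\Delta_N\le(2\lambda+1)r$.

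For the first assertion, take $\delta=N^{-2}$ and use the Borel–Cantelli lemma. For the second, fix $\delta$ and note that $\beta=O(\varepsilon)=O(N^{-1/2})$. ∎

## 6 Splitting under decreasing weights

We will place a light pair of nearby points so that its representative reaches two heavier ones just as they merge. Shortly before this moment, the directions of the forces on the pair turn very quickly, and this pulls the pair apart.

*Proof of Theorem 1.6.* We first work in a plane, with points $x_i$ carrying positive rational masses $m_i$. Up to a rescaling of $\lambda$, this describes a dataset with repetitions. The optimality conditions are

$$x_i-y_i=\lambda\sum_jm_j\,\phi(|x_i-x_j|)\,w_{ij},\qquad w_{ij}=-w_{ji}\in\partial|\cdot|(y_i-y_j).\tag{6.1}$$

*Step 1.* We choose the configuration. Pick $R>0$ with $\phi'(R)<0$, so that $\phi(0)\ge\phi(R)>0$. Let $n$ and $\theta$ be unit vectors with $n\cdot\theta=\frac12$, and let $\theta^\perp$ be a unit vector orthogonal to $\theta$. For small $p>0$, set

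$$x_1:=-pRn,\quad m_1:=1-p,\qquad x_2:=(1-p)Rn,\quad m_2:=p.$$

Let $\lambda_\tau:=(1-\tau)R/\phi(R)$ for $\tau\in[0,1)$. By (6.1), the minimizer for these two points at $\lambda_\tau$ is $y_j=\tau x_j$.

Put $k_j(x):=m_j\phi(|x-x_j|)$. The function $r\mapsto r-\lambda_0\phi(r)$ is strictly increasing and vanishes at $R$. By the intermediate value theorem, for small $p$ there is a point $a=r_p\theta$, with $r_p\to R$ as $p\to0$, such that

$$|a|=\lambda_0\,(k_1(a)+k_2(a)).\tag{6.2}$$

Let $v:=\nabla\log k_1(a)-\nabla\log k_2(a)$. Since $|\theta-n|=1$, as $p\to0$ we have

$$v\to\frac{\phi'(R)}{\phi(R)}\big(\theta-(\theta-n)\big)=\frac{\phi'(R)}{\phi(R)}\,n.$$

Fix a small rational $p$ for which $v\cdot\theta\ne0$ and both $k_j:=k_j(a)$ are positive.

*Step 2.* We follow a point of negligible mass placed at $a$. Let $z_\tau$ minimize

$$z\mapsto|z-a|^2+2\lambda_\tau\sum_{j=1}^2k_j|z-\tau x_j|.$$

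Then

$$a-z_\tau=\lambda_\tau(k_1s_1+k_2s_2),\qquad s_j\in\partial|\cdot|(z_\tau-\tau x_j).\tag{6.3}$$

All limits in this step are as $\tau\downarrow0$. By (6.2), $z_\tau\to z_0=0$. Thus $k_1s_1+k_2s_2\to(k_1+k_2)\theta$, which forces $s_1,s_2\to\theta$.

If $z_\tau=\tau x_1$ then $s_2=-n$, and if $z_\tau=\tau x_2$ then $s_1=n$. Neither is possible for small $\tau>0$. Hence $s_j$ is a unit vector and $z_\tau-\tau x_j=\rho_js_j$, with $0<\rho_j\to0$.

Let $\beta_j:=s_j\cdot\theta^\perp$, so that $s_j=\theta+\beta_j\theta^\perp+O(\beta_j^2)$. From $\tau Rn=\rho_1s_1-\rho_2s_2$ we get

$$\tau R\,|\det(n,s_1)|=\rho_2\,|\det(s_2,s_1)|\le\rho_2(|\beta_1|+|\beta_2|).$$

Since $\det(n,\theta)\ne0$, this gives $\tau=o(|\beta_1|+|\beta_2|)$. The $\theta^\perp$-component of (6.3) now reads

$$\lambda_\tau(k_1\beta_1+k_2\beta_2)=-\tau\,x_1\cdot\theta^\perp-\rho_1\beta_1=o(|\beta_1|+|\beta_2|).$$

With $\beta:=k_1\beta_1$, we conclude that

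$$0\ne\beta\to0,\qquad k_2\beta_2=-\beta+o(\beta),\qquad\tau=o(\beta).\tag{6.4}$$

For a unit vector $e$, define

$$M_\tau e:=\frac e{\lambda_\tau}-\sum_{j=1}^2(\nabla k_j(a)\cdot e)\,s_j,$$

where $s_1=s_2=\theta$ when $\tau=0$. By (6.4), $M_\tau e=M_0e-\beta(v\cdot e)\theta^\perp+o(\beta)$. Since $M_0e\cdot\theta^\perp=e\cdot\theta^\perp/\lambda_0$, it follows that

$$|M_\tau e|^2=|M_0e|^2-\frac{2\beta}{\lambda_0}(v\cdot e)(\theta^\perp\cdot e)+o(\beta).$$

The vectors $v$ and $\theta^\perp$ are linearly independent, so $(v\cdot e)(\theta^\perp\cdot e)$ takes both signs as $e$ varies. Passing to a sequence $\tau\downarrow0$ on which $\beta$ has constant sign, we find $e$ and a small $\tau$ with $|M_\tau e|<|M_0e|$. Because $M_{\tau'}e\to M_0e$ as $\tau'\downarrow0$, we can then fix $\tau'\in(0,\tau)$ and a rational $b>0$ with

$$|M_\tau e|<b\,\phi(0)<|M_{\tau'}e|.\tag{6.5}$$

*Step 3.* Add two points $a^\pm:=a\pm\eta e$, each of mass $b\eta$, where $\eta>0$ is small and rational. For $t\in\{\tau,\tau'\}$, minimize the four-point functional at $\lambda_t$ under the constraint that $a^+$ and $a^-$ have a common representative $z$.

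The added terms are $O(\eta)$ on the convex hull of the data, so $y_j\to tx_j$ as $\eta\to0$. The point $z$ minimizes

$$|z-a|^2+\lambda_t\sum_j\big(k_j(a^+)+k_j(a^-)\big)|z-y_j|,$$

so $z\to z_t$. In particular, $y_1$, $y_2$ and $z$ are distinct for small $\eta$.

The constrained minimizer satisfies (6.1) at $x_1$ and $x_2$. It is the unconstrained minimizer if and only if some $w$ with $|w|\le1$ solves

$$a^\pm-z=\lambda_t\sum_jk_j(a^\pm)\operatorname{sgn}(z-y_j)\pm\lambda_t\,b\eta\,\phi(2\eta)\,w.$$

The sum of these two equations is the optimality condition for $z$, and so it holds. Their difference determines $w$:

$$b\,\phi(2\eta)\,w=\frac e{\lambda_t}-\sum_j\frac{k_j(a^+)-k_j(a^-)}{2\eta}\operatorname{sgn}(z-y_j)\ \longrightarrow\ M_te\qquad(\eta\to0).$$

By (6.5), for small $\eta$ we have $|w|<1$ at $\lambda_\tau$ and $|w|>1$ at $\lambda_{\tau'}>\lambda_\tau$. So $a^+$ and $a^-$ share a representative at the first parameter and not at the second.

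*Step 4.* We pass to the dataset with repetitions, and show that the split survives small perturbations of all its points in $\mathbf R^d$. Separation at the larger parameter persists by continuity of the minimizer.

At the smaller parameter there are three clusters. Within each of them the weights are positive, and the vectors $w_{ij}$ can be chosen of norm less than one, by taking zero between copies of the same point. After the perturbation, minimize under the constraint that each of the three groups has a common representative, and keep the old $w_{ij}$ within groups.

The residuals $\xi_i$ in the optimality conditions are then small, and they sum to zero over each group. They are cancelled by adding to $w_{ij}$, within each group, a fixed multiple of $(\xi_i-\xi_j)/\phi(|x_i-x_j|)$. For small perturbations the norms stay below one, so the constrained minimizer is the true one. Relabeling the datapoints completes the proof. ∎

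## 7 A technical lemma

The following is a nonasymptotic form of the classical bound on the oscillation of the empirical process; see Stute (1982).

**Lemma 7.1.** *Let $\mu$ be a probability measure on a finite totally ordered set. There is a function $Z\ge0$ of the sample, with $\mathbf P(Z>t)\le e^{-t}$ for all $t\ge0$, such that for all $m\in(0,1]$ and all intervals $I$ with $\mu(I)\le m$,*

$$|\mu_N(I)-\mu(I)|\le C_0\Big(\sqrt{\frac{m\ell}{N}}+\frac\ell N\Big),\qquad\ell:=\log\frac em+Z.$$

*The constant $C_0$ is universal.*

*Proof.* Let $Z$ be the smallest nonnegative number for which the inequalities hold. By the quantile transform, it suffices to bound the tail of the corresponding quantity for uniform samples on $[0,1]$. Write $n_I$ for the number of samples in $I$, and $|I|$ for its length.

For $j\ge0$, consider the $2^j$ intervals $J=[i2^{-j},(i+2)2^{-j}]\cap[0,1]$ with $0\le i<2^j$. Every interval of length at most $2^{-j}$ lies in one of them. Fix such a $J$ and $r>0$. By Bernstein's inequality, with probability at least $1-2e^{-r}$,

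$$\big|n_J-N|J|\big|\le\sqrt{2N|J|r}+r.$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function $F_n$ of $n$ samples from $F$ satisfies $\mathbf P(\sup|F_n-F|>\eta)\le2e^{-2n\eta^2}$. We apply it conditionally on $n_J$. With probability at least $1-2e^{-r}$, all intervals $I\subseteq J$ satisfy

$$\Big|n_I-n_J\frac{|I|}{|J|}\Big|\le\sqrt{2n_Jr}.$$

Together, these two bounds give $|n_I-N|I||\le C'(\sqrt{N2^{-j}r}+r)$, with $C'$ universal.

Take $r:=t+2j+2$. The probability of a failure for some $j$ and $J$ is at most $\sum_{j\ge0}4\cdot2^je^{-t-2j-2}\le e^{-t}$. Given $m$, choose $j$ with $2^{-j-1}<m\le2^{-j}$. Then $2j+2\le3\log(e/m)$, and the result follows. ∎
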